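# The Price of Adversarial Corruption in Contextual Bandits, Class by Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed contextual bandits with bounded rewards whose mean lies in a known class $\mathcal F$. An adversary chooses the arms, sees each action and reward, and alters the rewards by a total of at most $C$. Qi et al. (2024) asked for a regret lower bound in the neural version of this problem. We give upper and lower bounds for every class $\mathcal F$ in terms of one quantity, its *concealment width*. The upper bound is attained without knowledge of $C$. The general lower bound uses arms with visible costs and an option to abstain.

The bounds match up to factors of $K$, $\log T$ and an entropy term $D$, which is $O(\log(|\mathcal F|T))$ for a finite class, and up to an additive $\sqrt{KTD}$. The factor $D$ disappears when $C$ is known and at least $\sqrt{TD}$. It also disappears for every non-constant bounded kernel, where no costs are needed and the price of corruption is governed by the Kolmogorov widths of the features. For Lipschitz ReLU networks of a fixed, large enough size on $[0,1]^d$, with fixed $K$ and known $C$, the minimax regret is $\widetilde\Theta\big(\sqrt T+C^{\frac{d+1}{2d+1}}T^{\frac d{2d+1}}\big)$. The results are statistical: the algorithm is not computationally efficient in general.

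## 1 Introduction

A contextual bandit learner sees feedback only on the arms that it pulls. An adversary who edits a few rewards can therefore hide a good arm for many rounds. For linear rewards in dimension $d$, the worst-case price of a known budget $C$ is of order $dC$ [3, 4]. For neural rewards, Qi et al. [1] state a price of $\widetilde O(C\beta^{-1}\widetilde d)$ with unknown $C$. Here $\widetilde d$ is the effective dimension of the neural tangent kernel (NTK) and $\beta$ is a data-dependent quantity. They leave the lower bound open, and conjecture that it depends on properties of the NTK [1, Appendix B.7].

Their setting combines a flexible reward model, finitely many adversarial arms per round and an unknown budget. It raises a broader question: *given a reward class, how much must corruption cost?* Bounds that are tight for the worst class of a given dimension do not settle this. In particular, they do not say whether a trained finite network can be as robust as its linearization.

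We answer the question through the geometry of the class. The adversary needs many contexts at which the reward can be raised while earlier observations remain almost unchanged. The concealment width $w(n,\tau)$ is the largest such increase available along $n$ contexts, where $\tau$ is the size below which noise hides a change. An algorithm with corruption-free regret $B$ can afford to check about $n=B/C$ contexts thoroughly. Up to the factors listed in Section 5, its best regret under corruption is $B+Tw(n,\tau)/n$. Our contributions are as follows.

- **Proposed Algorithm:** Audited Inverse-Gap Weighting (A-IGW) combines an online predictor that does not amplify corruption with a limited number of arm-specific checks. It needs neither $C$ nor $w$, and it allows adaptive and duplicate arms.
- **Theoretical Analysis:** For every reward class, we bound the regret of A-IGW from above (Theorem 5.2) and that of every algorithm from below (Theorem 5.3). Corollaries 5.4 and 5.5 compare the two for unknown and known budgets.
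- **Kernels and Networks:** For every non-constant bounded kernel, the Kolmogorov widths determine the corruption term up to logarithms, including its dependence on $K$ (Corollary 6.1). This identifies the NTK property conjectured in [1]. For finite ReLU networks we obtain nearly tight rates, and we rule out any bound $\mathrm{poly}(\text{network size})\cdot\widetilde O(\sqrt T+C)$ (Corollaries 6.2 and 6.3).

## 2 Related Works

**Contextual Bandits with Adversarial Corruptions.** Linear rewards are treated in [3, 4, 8, 9]. He et al. [3] also show that a low corruption-free regret forces linear regret under a large unknown budget. Theorem 5.3 extends their hiding argument to all classes and intermediate budgets. Ye et al. [7] obtain a corruption term of $C$ times the eluder dimension. Methods based on square-loss regression [10, 11] yield terms of order $\sqrt{KTC}$; see also [12].

**Neural and Kernel Bandits.** Neural bandits are usually analysed through the NTK [2], whose effective dimension can make the bounds vacuous [24]. For a fixed arm set, Bogunovic et al. [5] obtain the corruption term $C\gamma_T^{3/2}$, where $\gamma_T$ is the information gain. Cai and Scarlett [6] prove lower bounds for the Matérn and squared exponential kernels. Ma and Scarlett [13] prove a lower bound for general kernels without corruption.

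**Origins of the Techniques.** The concealment width is a one-sided Huber version of the eluder dimension [14] and its $\ell_1$ variant [15], whose pigeonhole argument we use. Foster et al. [16] proved class-wise eluder lower bounds for gap-dependent regret. Hiding a good arm in one of many time blocks is familiar from apple tasting [17]. Our predictor applies defensive forecasting [18] to clipped comparisons, in the spirit of $\rho$-estimation [19]. Inverse-gap weighting is from [10, 20]. Appendix D follows the expert construction of [21], with a gapped tree dimension as in [22]. The nearly orthogonal ReLU construction is standard [23].

## 3 Problem Definition

Fix $T,K\ge2$ and a known nonempty class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. The reward function $h\in\mathcal F$ is unknown. We adjoin to $\mathcal X$ a null context $\bot$ at which every function is zero, and assume that all selections are measurable.

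In round $t$, the adversary presents $K$ arms $(x_{i,t},b_{i,t})$, chosen with knowledge of $h$ and the history. The offset $b_{i,t}\in\mathbb R$ is visible and can represent a cost. The value of an arm is $v_{i,t}=h(x_{i,t})+b_{i,t}$. The learner chooses $i_t$, and we write $x_t=x_{i_t,t}$. A clean reward $\widetilde r_t\in[-2,2]$ is drawn with conditional mean $h(x_t)$. After seeing $i_t$ and $\widetilde r_t$, the adversary reports
$$r_t=\widetilde r_t+c_t\in[-2,2].\tag{1}$$

An instance is *plain* if all offsets are zero and $\bot$ is never offered. This is the protocol of [1], with bounded rewards. Our upper bounds hold for all instances. The lower bounds in Section 5 use offsets and $\bot$, while those in Section 6 use only plain instances.

**Learning Objective.** The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i v_{i,t}-v_{i_t,t}\Big).\tag{2}$$

**Corruption Level.** Let $\mathrm{Reg}_C(\mathcal A)$ be the supremum of $R(T)$ for algorithm $\mathcal A$ over instances with $\sum_t|c_t|\le C$ almost surely. The minimax regret for a known budget, rounded up to one, is $\mathfrak R_C=\max\{1,\inf_{\mathcal A}\mathrm{Reg}_C(\mathcal A)\}$. Apart from the corruption-free case $C=0$, we take $1\le C\le T$.

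## 4 Proposed Algorithm: Audited Inverse-Gap Weighting (A-IGW)

Table 1: Corruption-dependent regret terms, without logarithms.

| Algorithm | Reward class | Budget $C$ | Corruption term |
|---|---|---|---|
| CW-OFUL [3] | Linear | Known | $Cd$ |
| RGP-PE [5] | Kernel, fixed arms | Known | $C\gamma_T^{3/2}$ |
| R-NeuralUCB [1] | NTK | Unknown | $C\beta^{-1}\widetilde d$ |
| Uncertainty weighting [7] | General | Known | $C\cdot$ eluder dimension |
| A-IGW (Thm. 5.2) | General | Unknown, at most $B$ | $T\min\{1,KC/B\}\,w(\lceil B/C\rceil,D/C)$ |

For $\tau>0$, define
$$\psi_\tau(u)=\max\{-\tau,\min\{\tau,u\}\},\qquad \rho_\tau(u)=u\psi_\tau(u)/\tau=\min\{|u|,u^2/\tau\},$$
and set $\rho_0(u)=|u|$. Let $J=\lceil\log_2T\rceil+1$. The algorithm uses budget guesses $\bar C\in\{1,2,\dots,2^{J-1}\}$ and scales $\Delta\in\{2^{-1},\dots,2^{-J}\}$, both ranging over powers of two.

**Experts.** An expert $e$ maps the previously chosen contexts to a function $e_t:\mathcal X\to[-1,1]$. We fix a finite family $\mathcal E$ and a number $A$ with the following property. For every $f\in\mathcal F$ and every sequence $x_1,\dots,x_T$, some $e\in\mathcal E$ has $\sum_t(f(x_t)-e_t(x_t))^2\le A$. The *entropy term* is
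$$D=\lceil352\log(|\mathcal E|JT)+6A\rceil .$$
For a finite class, take $\mathcal E=\mathcal F$ and $A=0$. For a network of fixed depth with $p$ bounded parameters and bounded inputs, a uniform $1/T$-cover gives $D=O(p\log(pT))$. Appendix D constructs a family for any class.

**Reward Prediction.** Each pair $(e,\bar C)$ holds a weight $W_t(e,\bar C)$, initially one. The prediction $\widehat h_t(x)$ is the smallest $y\in[-1,1]$ satisfying
$$\sum_{e,\bar C}W_t(e,\bar C)\,\psi_{D/\bar C}(e_t(x)-y)=0.\tag{3}$$
A solution exists by continuity. With $\eta=1/44$, the update is
$$W_{t+1}(e,\bar C)=W_t(e,\bar C)\Big[1+\eta\,\psi_{D/\bar C}\big(e_t(x_t)-\widehat h_t(x_t)\big)\big(r_t-\widehat h_t(x_t)\big)\Big].\tag{4}$$

**Arm-specific Audits.** The predicted gap of arm $i$ is
$$\mathrm{gap}_{i,t}=\max_j\big(\widehat h_t(x_{j,t})+b_{j,t}\big)-\big(\widehat h_t(x_{i,t})+b_{i,t}\big).$$
The functions that remain plausible under guess $\bar C$ are
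$$\mathcal F_t(\bar C)=\Big\{g\in\mathcal F:\sum_{s<t}\rho_{D/\bar C}\big(g(x_s)-\widehat h_s(x_s)\big)\le5\bar C\Big\}.$$
An audit pulls an arm that some plausible function rates well above its prediction. As in [1], different candidate arms may use different models.

---

**Algorithm 1** A-IGW

**Input:** $T$, $\mathcal F$, $\mathcal E$, $D$, and a regret target $B$.

**Initialization:** $\varepsilon=B/T$, and counters $N(\bar C,\Delta)=0$.

**For** $t=1,\dots,T$:

1. Observe the arms and compute their predictions by (3).
2. Call $(\bar C,\Delta,i)$ *open* if $N(\bar C,\Delta)<84B/\Delta$, $\mathrm{gap}_{i,t}\le4\Delta$, and some $g\in\mathcal F_t(\bar C)$ satisfies $2\Delta<g(x_{i,t})-\widehat h_t(x_{i,t})\le4\Delta$.
3. If a triple is open, select one with the largest $\Delta$. With probability $1/2$, *audit* it: pull its arm and increase $N(\bar C,\Delta)$ by one.
4. If there is no audit, fix an arm with zero gap. Pull each other arm $i$ with probability $1/\big(K(1+\mathrm{gap}_{i,t}/\varepsilon)\big)$, and the fixed arm with the remaining probability.
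5. Receive $r_t$ and update the weights by (4).

---

## 5 Theoretical Analysis

**Definition 5.1** (Concealment width). Contexts $x_1,\dots,x_n$ are *$(\Delta,\tau)$-concealed* if there are $f_0,f_1,\dots,f_n\in\mathcal F$ such that, for every $i\ge1$,
$$f_i(x_i)-f_0(x_i)\ge\Delta,\qquad\sum_{j\le i}\rho_\tau\big(f_i(x_j)-f_0(x_j)\big)\le6\Delta.\tag{5}$$
The sequence is *two-sided* if the second inequality holds with the sum over all $j\le n$. The width $w(n,\tau)$ is the supremum of the $\Delta\ge0$ for which a concealed sequence of length $n$ exists.

The width is nonincreasing in $n$ and nondecreasing in $\tau$. Also, $w(1,\tau)$ equals the uniform diameter $\mathrm{diam}(\mathcal F)\le2$. The two branches of $\rho_\tau$ describe the two ways to hide a difference. The adversary can erase it at a linear cost, or leave it in the noise at a quadratic cost in information.

### 5.1 Regret Analysis for A-IGW

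**Theorem 5.2.** *For any class $\mathcal F$, let $B\ge\sqrt{KTD}$. Then A-IGW has $\mathrm{Reg}_0=O(B\log^2T)$. Simultaneously for all $1\le C\le\min\{B,T\}$,*
$$\mathrm{Reg}_C(\text{A-IGW})=O\left(B\log^2T+T\min\Big\{1,\frac{KC}B\Big\}\,w\Big(\Big\lceil\frac BC\Big\rceil,\frac DC\Big)\right).$$

The constants are absolute, and the proof is in Appendix A. Any part of the width that is at most $D/C$ is harmless, because
$$T\cdot\frac{KC}B\cdot\frac DC\le B.\tag{6}$$

### 5.2 Lower Bound and Optimality

**Theorem 5.3.** *For any class $\mathcal F$, suppose $\mathrm{Reg}_0(\mathcal A)\le B$ with $B\ge1$. Put $n=\lceil12288B/C\rceil$. Then*
$$\max\{B,\mathrm{Reg}_C(\mathcal A)\}\ge\frac{T\,w(n,1/C)}{128\,n}.$$

The proof, in Appendix B, uses arm sets fixed in advance. The next two corollaries are proved in Appendix C.

**Corollary 5.4** (Unknown budget). *Let $\mathcal A$ be any algorithm with $\mathrm{Reg}_0(\mathcal A)\le B_0$, where $B_0\ge1$. Run A-IGW with $B=2^{14}DB_0+\sqrt{KTD}$. For all $1\le C\le\min\{B_0,T\}$,*
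$$\mathrm{Reg}_C(\text{A-IGW})=O\big(B\log^2T+K\max\{B_0,\mathrm{Reg}_C(\mathcal A)\}\big).$$

**Corollary 5.5** (Known budget). *Suppose $C\le T\,\mathrm{diam}(\mathcal F)$, and let*
$$\Psi(C)=\max_{n\ge1}\min\Big\{Cn,\ \frac{T\,w(n,1/C)}n\Big\}.$$
*Then $\mathfrak R_C=\Omega(\Psi(C))$, and*
$$\mathfrak R_C=O\Big(\big[\sqrt{KTD}+(D+\sqrt K)\Psi(C)\big]\log^2T\Big).$$
*If also $C\ge\sqrt{TD}$, then $\mathfrak R_C=O(\sqrt K\,\Psi(C)\log^2T)$.*

Call $\mathcal F$ *star-shaped* if $\theta f\in\mathcal F$ whenever $f\in\mathcal F$ and $0\le\theta\le1$. Kernel balls and networks with a scalable output layer have this property.

**Proposition 5.6.** *If $\mathcal F$ is star-shaped, the experts can be chosen so that $\sqrt{TD}=\widetilde O(\mathfrak R_0+\sqrt T)$.*

The proof is in Appendix D. For these classes, the condition $B\ge\sqrt{KTD}$ thus admits every attainable corruption-free regret above $\sqrt T$, up to $\sqrt K$ and logarithms.

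## 6 Applications to Kernel and Neural Reward Classes

The proofs for this section are in Appendix E. All of its lower bounds hold with regret measured only over plain instances.

**Kernels.** Let $\phi$ be a non-constant feature map into a Hilbert space, with $\|\phi(x)\|\le1$. For $S\ge1$, let $\mathcal F$ consist of the functions $x\mapsto\langle f,\phi(x)\rangle$ with $\|f\|\le S$ that are bounded by one. Define the truncated Kolmogorov widths
$$a_n=\min\Big\{1,\ S\inf_{\dim V\le n}\ \sup_x\mathrm{dist}(\phi(x),V)\Big\},$$
and put $\Lambda=82\log(1+S^2T^3)$.

**Corollary 6.1.** *Let $1\le C\le\min\{B,T\}$. There are constants $c,c'>0$, depending only on the diameter of the feature set, such that the following hold.*

1. *If $B\ge\sqrt{KTD}$, then*
$$\mathrm{Reg}_C(\text{A-IGW})=O\big(B\log^2T+T\min\{1,KC/B\}\,a_{\lfloor B/(\Lambda C)\rfloor}\big).$$
2. *If $\mathrm{Reg}_0(\mathcal A)\le B$, then*
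$$\max\{B,\mathrm{Reg}_C(\mathcal A)\}\ge c\,T\min\{1,KC/B\}\,a_{\lceil c'B/C\rceil}.$$
3. *Let $\Psi_K=\max_{n\ge1}\min\{Cn,\ T\min\{1,K/n\}a_n\}$. Then $\mathfrak R_C+C\ge c\Psi_K$ and $\mathfrak R_C=\widetilde O(\sqrt{KTD}+C+\Psi_K)$.*

This covers the normalized NTK of any architecture. If $a_n\asymp n^{-\alpha}$, then
$$\Psi_K\asymp C\min\big\{(KT/C)^{1/(2+\alpha)},\ (T/C)^{1/(1+\alpha)}\big\}.$$
For the Matérn-$\nu$ kernel on $[0,1]^d$, the exponent is $\alpha=\nu/d$ [25]. The second branch is then the rate in the lower bound of [6], and the first shows that few arms make corruption polynomially cheaper.

**Finite ReLU Networks.** We next allow all layers to vary.

**Corollary 6.2** (Fixed dimension). *Fix $d$, $K$, and a ReLU architecture with two hidden layers of widths at least $4d$ and $2$. Let $\mathcal F$ consist of its networks on $[0,1]^d$ that have weights and biases in $[-1,1]$, are bounded by one, and are $1$-Lipschitz in the $\ell_1$ norm. For $1\le C\le T$,*
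$$\mathfrak R_C=\widetilde\Theta\Big(\sqrt T+C^{\frac{d+1}{2d+1}}T^{\frac d{2d+1}}\Big).$$

**Corollary 6.3** (High dimension). *Let $d\ge16\log(2^{14}T)$. Let $\mathcal F$ consist of the one-hidden-layer ReLU networks on the unit sphere of $\mathbb R^d$ that have $m\ge2$ units, have weights and biases in $[-1,1]$, and are bounded by one. Then*
$$\mathfrak R_C=\Omega\big(\min\{T,\sqrt{KTC}\}\big),\qquad\mathfrak R_C=\widetilde O\big(\sqrt{KT(md+C)}\big).$$

**Remark 6.4** (Additive robustness can fail). Take $K=m=2$ and $d=\Theta(\log T)$. The corruption-free regret is $\widetilde O(\sqrt T)$, yet a known budget $C=\sqrt T$ forces regret $\Omega(T^{3/4})$. Hence the linear guarantee $\mathrm{poly}(d)\cdot\widetilde O(\sqrt T+C)$ does not extend to networks with two trainable neurons.

## 7 Conclusion and Future Direction

The concealment width bounds the price of corruption from both sides for every reward class. It gives nearly tight corruption terms for bounded kernels and for the two network families above.

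Three limitations remain. First, the general comparison loses a factor depending on $K$ and, outside the last case of Corollary 5.5, a factor $D$. The latter can be polynomial in $T$ for nonparametric classes. Second, the general lower bound needs offsets and a null arm. Some such assumption is necessary, since a class whose members all rank the arms identically has no regret on plain instances. Third, A-IGW enumerates its experts and searches over $\mathcal F$. We do not know whether gradient-based training can attain the same rates.

## A Regret Analysis for A-IGW (Proof of Theorem 5.2)

**Outline.** We first bound the prediction error. We then show that audits never run out at scales above the width. Finally, random exploration handles the smaller scales.

Let $\bar C$ be the smallest guess that is at least $C$, so $C\le\bar C\le2C$. Put
$$\tau=D/\bar C,\qquad n=\lceil B/C\rceil\le2B/C,\qquad\omega=\max\{w(n,D/C),\ D/C\}.$$
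The function $\sqrt{\rho_\tau}$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Consequently,
$$\rho_\tau(u+v)\le2\rho_\tau(u)+2\rho_\tau(v).\tag{A.1}$$
We also use the identity $u^2=\max\{|u|,\tau\}\rho_\tau(u)$.

### A.1 Bounding the prediction error

**Lemma A.1.** *With probability at least $1-T^{-2}$,*
$$\sum_{t\le T}\rho_\tau\big(h(x_t)-\widehat h_t(x_t)\big)\le5\bar C.\tag{A.2}$$

**Proof.** Let $M=|\mathcal E|J$. Every factor in (4) has the form $1+z$ with $|z|\le6\eta<1/2$, so the weights stay positive. By (3), their sum stays equal to $M$.

For an expert $e$, write
$$u_t=e_t(x_t)-\widehat h_t(x_t),\quad s_t=\psi_\tau(u_t),\quad\alpha_t=h(x_t)-e_t(x_t),\quad\xi_t=\widetilde r_t-h(x_t).$$
We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $|r_t-\widehat h_t(x_t)|\le3$. Therefore
$$\log M\ge\log W_{T+1}(e,\bar C)\ge\eta\sum_ts_t(u_t+\alpha_t+\xi_t+c_t)-9\eta^2\sum_ts_t^2.$$

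The value $s_t$ is determined before $\xi_t$ is drawn, and $\xi_t$ is centred in an interval of length four. By Hoeffding's lemma, $\exp(-\eta\sum_ts_t\xi_t-2\eta^2\sum_ts_t^2)$ has mean at most one. Markov's inequality and a union bound show that, with probability at least $1-T^{-2}$, every expert satisfies
$$\eta\sum_ts_t\xi_t\ge-2\eta^2\sum_ts_t^2-\log(MT^2).$$

On this event, choose an expert with $\sum_t\alpha_t^2\le A$. Apply $|s_t\alpha_t|\le s_t^2/4+\alpha_t^2$, $s_t^2\le s_tu_t$, $|s_t|\le\tau$ and $11\eta=1/4$. This gives
$$\tfrac12\sum_ts_tu_t\le88\log(MT)+A+\tau C.$$
Since $s_tu_t=\tau\rho_\tau(u_t)$ and $\tau\rho_\tau(\alpha_t)\le\alpha_t^2$, (A.1) yields
$$\tau\sum_t\rho_\tau(u_t+\alpha_t)\le352\log(MT)+6A+4\tau C\le D+4\tau C.$$
Dividing by $\tau$ proves the lemma. $\square$

### A.2 Bounding the number of audits

**Lemma A.2.** *On the event (A.2), $h\in\mathcal F_t(\bar C)$ for every $t$. Moreover, $N(\bar C,\Delta)<84B/\Delta$ throughout the run for every scale $\Delta>\omega$.*

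**Proof.** The first claim is immediate. With (A.1), it implies that every $g\in\mathcal F_t(\bar C)$ satisfies
$$\sum_{s<t}\rho_\tau\big(g(x_s)-h(x_s)\big)\le20\bar C.\tag{A.3}$$

Consider the audits charged to $(\bar C,\Delta)$. Since $\Delta>\tau$, (A.2) shows that at most $5\bar C/\Delta$ of them have $|h(x_t)-\widehat h_t(x_t)|>\Delta$. In each remaining audit, the function $g_t$ that opened the triple satisfies
$$\Delta<g_t(x_t)-h(x_t)\le5\Delta.$$

Distribute these rounds, in order, among $\lceil20\bar C/\Delta\rceil\le21\bar C/\Delta$ lists. By (A.3), some list has $\sum_s\rho_\tau(g_t(x_s)-h(x_s))\le\Delta$ over its current entries. Append round $t$ to that list.

Each list is then $(\Delta,\tau)$-concealed with $f_0=h$. Since $\Delta>w(n,\tau)$, each has at most $n-1$ entries. The number of audits is thus at most
$$\big(21(n-1)+5\big)\bar C/\Delta<21n\bar C/\Delta\le84B/\Delta.\qquad\square$$

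### A.3 Bounding the cumulative regret

Let $i_t^*$ be an optimal arm. Define
$$u_t^*=h(x_{i_t^*,t})-\widehat h_t(x_{i_t^*,t}),\qquad G_t=(u_t^*-\mathrm{gap}_{i_t^*,t})_+.$$
The regret in round $t$ is at most
$$G_t+\mathrm{gap}_{i_t,t}+|\widehat h_t(x_t)-h(x_t)|.\tag{A.4}$$
The first and third terms are at most two. The failure of (A.2) therefore adds only $O(1)$ to their expected sums.

**The third term.** We have $|u|\le\rho_\tau(u)+\sqrt{\tau\rho_\tau(u)}$. By (A.2) and Cauchy–Schwarz, this term sums to at most $5\bar C+\sqrt{5TD}=O(B)$.

**The second term.** Step 4 incurs an expected gap of at most $\varepsilon$ per round, for a total of $B$. Each pair of a guess and a scale $\Delta$ is audited at most $85B/\Delta$ times, with gap at most $4\Delta$ each time. Audits thus contribute at most $340BJ^2$.

Let $\Delta_t$ be the scale selected in step 3, or zero if no triple is open. A selected triple is audited with probability $1/2$, so the same count gives
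$$\mathbb E\sum_t4\Delta_t\le680BJ^2.\tag{A.5}$$

**The first term.** Only rounds with $\mathrm{gap}_{i_t^*,t}<u_t^*$ contribute, and in them $G_t\le u_t^*$. We split them into three cases, each determined before the action is drawn.

*Case 1: $u_t^*\le\varepsilon$.* These rounds contribute at most $B$.

*Case 2: $u_t^*>\max\{\varepsilon,4\omega\}$.* Since $\varepsilon\ge1/T$, some scale has $2\Delta<u_t^*\le4\Delta$, and this scale exceeds $\omega$. On the event (A.2), Lemma A.2 shows that $(\bar C,\Delta,i_t^*)$ is open with $g=h$. Hence $G_t\le4\Delta_t$, and (A.5) applies.

*Case 3: $\varepsilon<u_t^*\le4\omega$.* These rounds contribute at most $4T\omega$. In addition, the optimal arm is pulled with probability $p_t\ge\varepsilon/(4Ku_t^*)$. Since $\tau\le\omega$,
$$G_t\le\frac{4K}\varepsilon p_t(u_t^*)^2\le\frac{16K\omega}\varepsilon p_t\rho_\tau(u_t^*).$$
By Lemma A.1,
$$\mathbb E\sum_{t\text{ in Case 3}}p_t\rho_\tau(u_t^*)\le\mathbb E\sum_t\rho_\tau\big(h(x_t)-\widehat h_t(x_t)\big)\le5\bar C+2/T\le11C.$$
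Case 3 therefore contributes $O(T\omega\min\{1,KC/B\})$.

Summing (A.4) and using (6) proves the bound on $\mathrm{Reg}_C$. Taking $C=1$ and using $w\le2$ proves the bound on $\mathrm{Reg}_0$. $\square$

## B Proof of the Lower Bound (Theorem 5.3)

We prove a version that also covers Section 6.

**Lemma B.1.** *Let $x_1,\dots,x_n$ be $(\Delta,1/C)$-concealed by $f_0,\dots,f_n$, with $\Delta>0$. Give these contexts fixed offsets and call the resulting arms probes. Suppose there is a default arm, at whose context all the $f_i$ agree, whose value under $f_0$ exceeds that of each probe by an amount in $[\sigma\Delta,\Delta/2]$, where $\sigma>0$.*

*Let $k=K-1$ if the sequence is two-sided, and $k=1$ otherwise. If $B\ge1$, $n\ge6144B/(\sigma C)$ and $\mathrm{Reg}_0(\mathcal A)\le B$, then*
$$\max\{B,\mathrm{Reg}_C(\mathcal A)\}\ge\frac\sigma{64}T\Delta\min\{1,k/n\}.$$
*Only instances built from these arms are used.*

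**Proof.** We may assume $B\le\sigma T\Delta/64$. Put $\tau=1/C$ and $\delta_{ij}=f_i(x_j)-f_0(x_j)$. Let $q_{ij}=\rho_\tau(\delta_{ij})$ if $j\le i$ or the sequence is two-sided, and $q_{ij}=0$ otherwise.

**The arm sets.** Every row of $(q_{ij})$ sums to at most $6\Delta$. Hence $n'\ge n/2$ columns sum to at most $12\Delta$, and we keep only their probes. Group them, in order, into $m$ full groups of size $\min\{k,n'\}$, discarding the remainder. At least $n/4$ probes remain, and $m\le\max\{1,n/k\}$.

If $T<m$, the claim follows from $B\ge1$. Otherwise, offer each group with the default arm for a block of $\ell=\lfloor T/m\rfloor\ge T/(2m)$ rounds. Fill unused positions and rounds with the default arm.

Rewards take values $\pm2$. A mean of $y$ corresponds to probability $1/2+y/4$ for $+2$. Bounding relative entropy by $\chi^2$ shows that two such laws with means in $[-1,1]$ differing by $\delta$ have relative entropy at most $\delta^2/3$.

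**Choosing the hidden arm.** Let $P$ be the uncorrupted law under $f_0$, and let $N_j$ be the expected number of pulls of probe $j$. Then $\sum_jN_j\le B/(\sigma\Delta)$.

For a retained probe $i$, let $Y_i=\sum_jN_jq_{ij}$, and let $Z_i$ be the expected number of probe pulls in its block. Their averages over $i$ are at most $48B/(\sigma n)$ and $B/(\sigma\Delta m)$. Some $i$ is within a factor of two of both bounds, and for this $i$,
$$Y_i\le C/64,\qquad Z_i\le\ell/16.\tag{B.1}$$
From now on, consider the transcript only up to the end of its block. Every probe $j$ offered by then has $q_{ij}=\rho_\tau(\delta_{ij})$.

**The attack.** Let $h=f_i$. Call probe $j$ *large* if $|\delta_{ij}|>\tau$. When a large probe is pulled, the adversary randomly flips the reward in one direction so that its reported mean is $f_0(x_j)$. The expected cost is $|\delta_{ij}|$. Other rewards are unchanged.

Ignore the budget for now, and let $Q$ be the resulting law. The chain rule for the observed transcript gives
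$$\mathrm{KL}(P\|Q)\le\tau Y_i/3\le1/192.$$
By Pinsker's inequality, the total variation distance is less than $1/8$.

Call the sum of $|\delta_{ij}|$ over pulls of large probes the *nominal cost*. Let $E$ be the event that this cost is at most $C/8$ and that at most $\ell/2$ probes are pulled in the block of $i$. By (B.1) and Markov's inequality, $P(E)\ge3/4$. Thus $Q(E)\ge5/8$.

Under $Q$, sum the actual costs over those rounds in which the running nominal cost, including the current pull, is at most $C/8$. This sum has expectation at most $C/8$, so it exceeds $C$ with probability at most $1/8$. Hence, with probability at least $1/2$, $E$ occurs and the whole attack costs at most $C$.

Now stop the attack before any flip that would exceed the budget. This adversary is admissible and behaves identically on the event just described. On that event, the default arm is pulled at least $\ell/2$ times while probe $i$ is better by at least $\Delta/2$. The regret is therefore at least $\ell\Delta/8\ge T\Delta/(16m)$. $\square$

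**Proof of Theorem 5.3.** Use $(\bot,0)$ as the default arm, and give probe $x_j$ the offset $-f_0(x_j)-\Delta/2$. Apply Lemma B.1 with $\sigma=1/2$, and take the supremum over $\Delta$. $\square$

## C Comparing the Bounds

**Lemma C.1.** *For positive integers $D,n$ and $\tau>0$,*
$$w(Dn,D\tau)\le\max\{w(n,\tau),D\tau\},\qquad w(4n,\tau)\le\max\{w(n,0),4n\tau\}.$$

**Proof.** Write $\delta_{ij}=f_i(x_j)-f_0(x_j)$.

For the first inequality, take a $(\Delta,D\tau)$-concealed sequence of length $Dn$ with $\Delta>D\tau$. Both $\rho_\tau$ and $\rho_{D\tau}$ equal $\delta_{ii}$ on the diagonal. Since $\rho_\tau\le D\rho_{D\tau}$,
$$\sum_{j<i}\rho_\tau(\delta_{ij})\le D(6\Delta-\delta_{ii}).$$
Distribute the indices in order among $D$ lists, placing $i$ in a list that contributes at most $6\Delta-\delta_{ii}$ to this sum. Every list is $(\Delta,\tau)$-concealed, and one has length at least $n$.

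For the second, take a $(\Delta,\tau)$-concealed sequence of length $4n$ with $\Delta>4n\tau$. Then $\Delta\le\delta_{ii}\le6\Delta$. Since $|u|\le\rho_\tau(u)+\tau$, we also have $\sum_{j<i}|\delta_{ij}|\le6\Delta$. Keep $2n$ indices that all satisfy $\delta_{ii}\le3\Delta$, or $2n$ that all satisfy $\delta_{ii}>3\Delta$. Split them as above into two lists whose preceding entries contribute at most $3\Delta$. The longer list is $(\Delta,0)$-concealed in the first case and $(3\Delta,0)$-concealed in the second. $\square$

**Proof of Corollary 5.4.** Put $n_1=\lceil12288B_0/C\rceil$. Since $C\le B_0$, we have $B/C\ge Dn_1$. By Lemma C.1 and (6), the corruption term in Theorem 5.2 is at most $B+KTw(n_1,1/C)/n_1$. Apply Theorem 5.3 to $\mathcal A$. $\square$

**Proof of Corollary 5.5.** Given $\mathcal A$, apply Theorem 5.3 with $B=\max\{1,\mathrm{Reg}_C(\mathcal A)\}$, and put $n_1=\lceil12288B/C\rceil$. If $n<n_1$, then $Cn\le12288B$. If $n\ge n_1$, then $Tw(n,1/C)/n\le128B$. Hence $\Psi(C)=O(B)$.

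For the upper bounds, abbreviate $\Psi=\Psi(C)$. The term $n=1$ gives $\Psi\ge C$. Let $n_0=\lfloor\Psi/C\rfloor+1$. Then
$$\Psi<Cn_0\le2\Psi,\qquad Tw(n_0,1/C)/n_0\le\Psi.$$

Choose $B=\sqrt{KTD}+(D+\sqrt K)Cn_0$. The first inequality of Lemma C.1 and (6) bound the corruption term in Theorem 5.2 by $\sqrt K\Psi+B$.

If $C\ge\sqrt{TD}$, choose instead $B=4\sqrt K\,Cn_0\ge\sqrt{KTD}$. The second inequality of Lemma C.1 bounds that term by $\sqrt K\Psi+\sqrt K\,TD/C\le2\sqrt K\Psi$. $\square$

## D Experts for an Arbitrary Class (Proof of Proposition 5.6)

Put $\zeta=T^{-2}$. A *tree with gap $\epsilon$* for $V\subseteq\mathcal F$ is a complete binary tree whose internal nodes carry a context $x$ and values $v_-,v_+\in[-1,1]$ with $v_+-v_-\ge\epsilon$. For every root-to-leaf path, some $f\in V$ must be within $\zeta$ of the selected value at each node. Let $d_T$ be the largest $n\in\{0,\dots,T\}$ for which $\mathcal F$ has a tree of depth $n$ with gap $\sqrt{n/T}$.

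**Constructing the experts.** We show that $D=O((d_T+1)\log T)$ is possible for every class. If $d_T=T$, the zero expert suffices. Otherwise, put $\epsilon=\sqrt{(d_T+1)/T}$. Let $\mathrm{dep}(V)\le d_T$ be the largest depth of a tree for $V$ with gap $\epsilon$, and set $\mathrm{dep}(\emptyset)=-1$.

For $v\in\zeta\mathbb Z\cap[-1,1]$, define $V_{x,v}=\{f\in V:|f(x)-v|\le\zeta\}$. Call $v$ *full at $x$* if $\mathrm{dep}(V_{x,v})=\mathrm{dep}(V)$. For nonempty $V$, two full values differ by less than $\epsilon$, since otherwise their trees could be joined into a deeper one.

An expert is specified by at most $d_T$ hints $(t,v)$ at distinct times. It starts with $V=\mathcal F$. In a round with hint $v$, it predicts $v$ everywhere and then replaces $V$ by $V_{x_t,v}$. In other rounds, it predicts a full value at each context, or zero if there is none.

Given $f$ and a context sequence, supply the grid value nearest $f(x_t)$ as a hint whenever that value is not full. Then $f$ stays in $V$ and each hint reduces the depth, so at most $d_T$ hints are used. Every prediction is within $\epsilon+\zeta\le2\epsilon$ of $f(x_t)$. Thus $A\le4(d_T+1)$ and $|\mathcal E|\le(1+3T^3)^{d_T}$, as required.

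**A corruption-free lower bound.** Suppose $\mathcal F$ is star-shaped and $n=d_T\ge1$. Put $\epsilon_0=\sqrt{n/T}$, and draw a uniform path in a tree of depth $n$ with gap $\epsilon_0$. The node gaps fall into at most $2J$ ranges $[2^j\epsilon_0,2^{j+1}\epsilon_0)$ with $j\ge0$. One range contains at least $n/(2J)$ nodes of the path in expectation. For this range, set $\theta=2^{-j-1}$ and $h=\theta f$, where $f$ realizes the path.

For each such node in order, offer its context with offset $-\theta(v_++v_-)/2$ for $\ell=\lfloor T/n\rfloor$ rounds. Fill all other positions and rounds with $(\bot,0)$. Use the rewards $\pm2$ from Appendix B.

First suppose that the means are exactly $\theta v_\pm$. The direction taken at a node is independent of the history before its block. The two means differ by an amount in $[\epsilon_0/2,\epsilon_0]$. The block therefore has relative entropy at most $1/3$ and total variation less than $1/2$. In each round, the learner is wrong with probability at least $1/4$ and then loses at least $\epsilon_0/4$. Its total expected regret is at least $\sqrt{Tn}/(64J)$.

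Restoring the true means changes the transcript law by at most $T\zeta/4$ in total variation, and each round's regret by at most $\zeta$. The expected regret changes by at most one. Hence $\sqrt{Td_T}=O(J\mathfrak R_0)$, which proves the proposition. $\square$

## E Proofs for Kernel and Neural Reward Classes

### E.1 Proof of Corollary 6.1

Let $\kappa_m=\inf_{\dim V\le m}\sup_x\mathrm{dist}(\phi(x),V)$, so that $a_m=\min\{1,S\kappa_m\}$.

**Part 1.** If $B>T$, the claim follows from Theorem 5.2 and $w\le2$. Otherwise, let $n=\lceil B/C\rceil\le T$, $m=\lfloor B/(\Lambda C)\rfloor$ and $\tau=D/C$.

Take a $(\Delta,\tau)$-concealed sequence of length $n$ with $\Delta>\max\{\tau,1/T\}$, and put $g_i=f_i-f_0$. By (5), $|g_i(x_j)|\le6\Delta$ for $j\le i$. It follows that $\sum_{j<i}g_i(x_j)^2\le36\Delta^2$.

Set $\lambda=\Delta^2/S^2$ and $\Sigma_i=\lambda I+\sum_{j<i}\phi(x_j)\otimes\phi(x_j)$. Since $\|g_i\|\le2S$, we have $\|g_i\|_{\Sigma_i}^2\le40\Delta^2$. Cauchy–Schwarz then gives $\|\phi(x_i)\|^2_{\Sigma_i^{-1}}\ge1/40$. The Gram matrix $H$ of the sequence thus satisfies
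$$\log\det(I+H/\lambda)=\sum_i\log\big(1+\|\phi(x_i)\|^2_{\Sigma_i^{-1}}\big)\ge n/41.$$

Projecting the features onto a subspace of dimension at most $m$ splits $H$ into a positive semidefinite part of rank at most $m$ and a positive semidefinite residual. Bound the residual's contribution by its trace, and optimize over the subspace. This gives
$$\log\det(I+H/\lambda)\le m\log(1+n/\lambda)+n\kappa_m^2/\lambda\le n/82+n\kappa_m^2/\lambda.$$
Hence $\Delta\le10S\kappa_m$, and so $w(n,\tau)\le\max\{\tau,1/T,10a_m\}$. Theorem 5.2 and (6) complete this part.

**Part 2.** Choose contexts $x_\pm$ whose feature distance $2\sigma_0$ is at least half the diameter of the feature set. Let $u$ be the unit vector along $\phi(x_+)-\phi(x_-)$. Put $\sigma=\sigma_0/4$ and $n=\lceil6144B/(\sigma C)\rceil$. We may assume $\kappa_{2n+1}>0$.

Project all features orthogonally to $\phi(x_+)$ and $\phi(x_-)$. Choose $2n$ contexts whose projected Gram determinant is at least a quarter of its supremum, which is positive. Let $V_i$ be the span of $\phi(x_\pm)$ and the features of the other $2n-1$ contexts. Replacing $x_i$ by any $x$ in the determinant shows that
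$$\mathrm{dist}(\phi(x),V_i)\le2\,\mathrm{dist}(\phi(x_i),V_i).$$
Let $u_i$ be the unit residual of $\phi(x_i)$ from $V_i$. As a function, it vanishes at $x_\pm$ and at the other chosen contexts. It also satisfies $u_i(x_i)\ge\kappa_{2n+1}/2$ and $|u_i(x)|\le2u_i(x_i)$ for all $x$.

After possibly exchanging $x_+$ and $x_-$, and hence negating $u$, at least $n$ of the contexts satisfy $u(x_i)\le u(x_+)-\sigma_0$. Keep $n$ of them, and define
$$\Delta=a_{2n+1}/4,\qquad f_0=\Delta u/4,\qquad f_i=f_0+\Delta u_i/u_i(x_i).$$
These functions have norm at most $S$, are bounded by one, and agree at $x_+$. They make the sequence two-sided and $(\Delta,0)$-concealed. Under $f_0$, the arm $x_+$ exceeds each probe by an amount in $[\sigma\Delta,\Delta/2]$. Lemma B.1 applies with zero offsets. Since $2n+1=O(B/(\sigma C))$, Part 2 follows.

**Part 3.** For the lower bound, apply Part 2 with $B=\mathrm{Reg}_C(\mathcal A)+C$, and put $n_1=\lceil c'B/C\rceil$, where $c'\ge1$. For $n\le n_1$, we have $Cn=O(B)$. For $n>n_1$, Part 2 gives $T\min\{1,K/n\}a_n=O(B)$.

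For the upper bound, put $n_0=\lfloor\Psi_K/C\rfloor+1$. Then $T\min\{1,K/n_0\}a_{n_0}\le\Psi_K$. Apply Part 1 with $B=\sqrt{KTD}+\Lambda Cn_0$. $\square$

### E.2 Proof of Corollary 6.2

Constants here may depend on $d$, $K$ and the architecture. A parameter cover gives $D=O(\log T)$.

**Upper bound.** Take a $(\Delta,\tau)$-concealed sequence of length $n$ with $\Delta>\tau$. Partition the cube into $\lceil4d/\Delta\rceil^d$ cells of $\ell_1$ diameter at most $\Delta/4$. The function $f_i-f_0$ is $2$-Lipschitz, so it is at least $\Delta/2$ on the cell of $x_i$. Each earlier context in that cell, and $x_i$ itself, contributes at least $\Delta/4$ to (5). A cell therefore holds at most 24 contexts.

It follows that $w(n,\tau)\le\max\{\tau,O(n^{-1/d})\}$. Theorem 5.2 and (6) give regret $\widetilde O(B+T(C/B)^{1+1/d})$. Choose $B=\sqrt{KTD}+C(T/C)^{d/(2d+1)}$.

**Lower bound.** Given $n$, let $q=\lceil(n+1)^{1/d}\rceil$ and $\Delta=1/(2q)$. Choose distinct centres $z_0,\dots,z_n$ of the grid cells of side $1/q$, and set
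$$g_i(x)=(\Delta-\|x-z_i\|_1)_+,\qquad f_0=g_0/2,\qquad f_i=f_0+g_i\quad(i\ge1).$$
Each $g_i$ uses $2d$ units in the first layer and one in the second. Their supports have disjoint interiors, so all the $f_i$ belong to $\mathcal F$.

Lemma B.1 applies with default arm $z_0$, zero offsets and $\sigma=1/2$. For $B=\max\{1,\mathrm{Reg}_C(\mathcal A)\}$ and $n=\lceil12288B/C\rceil$, it gives $B=\Omega(Tn^{-1-1/d})$. If $n=1$, then $B=\Omega(T)$. Otherwise $n=O(B/C)$, and rearranging gives the corruption term.

The term $\Omega(\sqrt T)$ is the usual two-armed bound, obtained by placing a tent of height $\Theta(T^{-1/2})$ at one of two fixed contexts. $\square$

### E.3 Proof of Corollary 6.3

For the upper bound, use $D=O(md\log(mdT))$, $w\le2$ and $B=\sqrt{KT(D+C)}$ in Theorem 5.2.

For the lower bound, let $B=\max\{1,\mathrm{Reg}_C(\mathcal A)\}$. We may assume $B\le T$. Put $n=\lceil12288B/C\rceil$, so that $n+1\le e^{d/16}$.

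Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. A union bound therefore gives unit vectors $z_0,\dots,z_n$ whose pairwise inner products are at most $1/2$. Set
$$g_i(x)=(\langle z_i,x\rangle-1/2)_+,\qquad f_0=g_0/2,\qquad f_i=f_0+g_i\quad(i\ge1).$$
The sequence $z_1,\dots,z_n$ is two-sided and $(1/2,0)$-concealed. Lemma B.1, with default arm $z_0$ and $\sigma=1/2$, gives $B=\Omega(T\min\{1,K/n\})$. Either $n=1$ or $n=O(B/C)$, so $B=\Omega(\min\{T,\sqrt{KTC}\})$. $\square$
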